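# Parametric Instability Without Resonance for Coupled Wave PDEs in Deep-sea Cables

Claude

*Autonomous unpublished manuscript*

**Abstract—** A deep-sea cable whose winch compensates the heave of the ship has a periodically varying length. For a single wave PDE, exponential energy growth is avoided by keeping this motion out of resonance. We show that detuning fails for the lateral-longitudinal PDE-ODE model of Wang and Krstic when a lossless crane reflects part of each wave into the other. Let the length be a subsonic, nonconstant trigonometric polynomial, and let the travel times be algebraic functions of the length, as for uniform and heavy cables. If both waves are nonresonant and the damping is below a positive ray exponent, then every linear band-limited controller leaves a residual set of initial states with a positive exponential growth rate. For constant speeds with an irrational ratio, this holds for sinusoidal motions of every admissible amplitude and every frequency outside two arithmetic progressions. For such speeds we also expand the exponent in the amplitude, and show that it vanishes exactly for constant length and for a family of trochoidal motions. The main step, based on the Ax–Schanuel theorem, is that the two round-trip maps generate a free group.

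**Index Terms—** wave PDE, moving boundary, parametric instability, boundary control, circle maps.

## I. Introduction

*a) Heave-compensated cables:* A deep-sea construction vessel (DCV) holds its payload on a long cable that vibrates laterally and longitudinally. Wang and Krstic [1] modeled the cable by two coupled wave PDEs on a time-varying domain and stabilized it by backstepping. Their controller feeds the boundary velocities directly into the forces, so it acts at all frequencies. Their model also neglects the angle between the cable and the axes of the crane. We ask what happens when this angle is kept, one axis is stiff, the actuators have finite bandwidth, and the winch follows a periodic swell. Is it enough to keep the winch out of resonance?

*b) Wave PDEs with a periodically moving boundary:* For one wave, the answer is governed by the circle map that sends each reflection time to the next [2]–[4]. The energy typically grows exponentially when the rotation number is rational. It grows subexponentially when the rotation number is irrational, and stays bounded on a parameter set of positive measure. Stabilization and observability of such strings are studied in [5], [6].

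*c) Band-limited control of hyperbolic PDEs:* Compact feedback cannot change the high-frequency growth rate [7]. Neither can lower-order couplings between waves of different speeds [8]. On a fixed domain, filtered and integral controllers have been designed for plants whose principal part is exponentially stable [9], [10]. With lossless ends and constant length, any positive damping gives this property.

*d) Fermi acceleration and random maps:* Particles can gain energy exponentially in moving billiards whose frozen dynamics has several components [11], [12]. An adiabatic quantum version appears in [13]. For random compositions of maps, the absence of a common invariant measure forces contraction [14], [15]. These results suggest that switching between two waves should pump energy. Waves, however, add amplitudes, and rays that arrive together may cancel. The difficulty is to exclude this for a given motion.

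*e) Contribution:*

- In contrast with [2]–[4], we prove exponential instability outside resonance, for weak damping and a crane that converts waves. It holds for arbitrary lower-order couplings and every linear band-limited controller (Theorem 2). We know of no earlier result of this kind.
- The hypothesis that excludes cancellation is verified with no genericity or smallness condition. For algebraic travel times and trigonometric-polynomial motions, the round-trip maps generate a free group unless one of them is a translation (Theorem 1).
- For constant speeds with an irrational ratio, we compute our lower bound on the growth rate to second order, and find all periodic motions for which it vanishes (Theorems 3 and 4).
- For those motions, and for nonresonant motions without conversion, a band-limited controller stabilizes the plant at any positive damping, provided the payload coupling is invertible (Theorem 5).

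Table I compares the settings.

**TABLE I. Comparison with related results.**

| | Waves | Length | Feedback | Outcome |
|---|---|---|---|---|
| [2]–[4] | one | periodic | none | no exponential growth outside resonance |
| [9], [10] | several | constant | filtered or integral | stabilization, assuming a stable principal part |
| [1] | two | varying | direct feedthrough | stabilization |
| This paper | two, with conversion | periodic | band-limited | instability outside resonance at weak damping |

*f) Organization:* Section II formulates the problem. Section III separates the rays, and Section IV proves instability. Section V treats uniform cables, Section VI gives the stabilizing design, and Section VII returns to the DCV. Section VIII concludes.

*g) Notation:* The imaginary unit is $\mathrm i$, and $\mathbf 1=(1,1)^T$. The letter $M$ denotes positive constants that may change from line to line. A set is residual if it contains a countable intersection of dense open sets.

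## II. Problem Formulation

### A. Plant

Let $v=(v_1,v_2)^T$ collect the lateral and longitudinal deflections. The payload is at $x=0$ and the crane is at $x=l(t)$. In matrix form, the cable and payload equations of [1] are

$$v_{tt}=C(x)^2v_{xx}+A(x)v_x+B(x)v_t,\qquad 0<x<l(t), \tag{1}$$

$$v_{tt}(0,t)=A_0v_x(0,t)+B_0v_t(0,t). \tag{2}$$

**Assumption 1.** $C=\operatorname{diag}(c_1,c_2)$ is continuously differentiable on $[0,L]$, with $0<c_1<c_2$. The matrices $A,B$ are continuous.

**Assumption 2.** The length $l$ is twice continuously differentiable and has period $P=2\pi/\omega$. It satisfies $0<l\le L$ and $|\dot l|<c_1(l)$.

The damping rates are $\gamma_i=-B_{ii}/2$. Fix constants with $\underline\gamma\le\gamma_i(x)\le\bar\gamma$. Let $m_i>0$ solve $(m_ic_i^2)'=m_iA_{ii}$, and put $Z_i=m_ic_i$ and $Z=\operatorname{diag}(Z_1,Z_2)$. For a physical cable, $m_i$ is the linear density.

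The velocity of the upper end and the force on it, including the momentum flux, are

$$V=v_t+\dot l\,v_x,\qquad f_i=m_i\big(c_i^2v_{i,x}+\dot l\,v_{i,t}\big)\qquad\text{at }x=l(t). \tag{3}$$

Our model crane is position-controlled along $\nu=(\cos\theta,\sin\theta)^T$ and force-controlled along $\nu^\perp$:

$$\nu^TV=U_1,\qquad (\nu^\perp)^Tf=U_2. \tag{4}$$

An example is a horizontally rigid crane tip with a vertical constant-force compensator, holding a cable that the current inclines by $\theta$.

### B. Reformulated plant

Define

$$p=Z^{1/2}(v_t-Cv_x),\qquad r=Z^{1/2}(v_t+Cv_x), \tag{5}$$

together with $z=(p,r)$ and $W=(v(0,t),v_t(0,t))$. At the crane, the arriving and departing waves are

$$\eta=(I-\dot lC^{-1})p,\qquad y=(I+\dot lC^{-1})r.$$

Then $V=\frac12Z^{-1/2}(y+\eta)$ and $f=\frac12Z^{1/2}(y-\eta)$. Substitution gives

$$z_t+\Lambda(x)z_x=-\Gamma(x)z+\Sigma(x)z, \tag{6}$$

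$$p(0,t)=-r(0,t)+\bar CW,\qquad \dot W=\bar AW+\bar Br(0,t), \tag{7}$$

$$y(t)=O(t)\eta(t)+R(t)U(t). \tag{8}$$

Here $\Lambda=\operatorname{diag}(C,-C)$ and $\Gamma=\operatorname{diag}(\gamma_1,\gamma_2,\gamma_1,\gamma_2)$. The matrix $\Sigma$ is continuous with zero diagonal, and $\bar A,\bar B,\bar C$ are constant.

For the crane (4), $O=I-2ee^T$, where $e$ is the unit vector along $Z^{-1/2}\nu$. For force actuation on both axes, $O=I$. We use only the following property.

**Assumption 3.** $O$ and $R$ are continuous and $P$-periodic, $O$ is orthogonal, and $R$ is invertible.

Assumptions 1–3 hold throughout. Put $q_{ji}=O_{ji}^2$, so that $q_{12}=q_{21}=:q$ and $q_{11}=q_{22}=1-q$. The crane is *converting* if $0<q(t)<1$ for all $t$. For (4),

$$q=\frac{4Z_1Z_2\tan^2\theta}{(Z_2+Z_1\tan^2\theta)^2}, \tag{9}$$

so every small $\theta\ne0$ gives a converting crane.

The state is $X=(z,W)\in L^2(0,l(t))^4\times\mathbb R^4$, and $\|z\|^2$ is equivalent to the vibration energy of the cable. Both boundaries are noncharacteristic. Integration along characteristics therefore gives a unique solution, and its state and $L^2$ boundary traces on $[0,T]$ depend continuously on $X(0)$ and $U\in L^2(0,T)^2$.

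A controller is *band-limited* if the closed-loop map $X(0)\mapsto U|_{(0,T)}\in L^2(0,T)^2$ is linear and compact for every $T$. This includes every well-posed linear loop in which $U$ is the output of a strictly proper rational filter driven by $L^2$ signals, since $U$ is then bounded in $H^1(0,T)$. It also includes sampled-data feedback of bounded functionals of the state. The controller of [1] is not band-limited.

### C. Round-trip maps

Let $\tau_i(x)=\int_0^x d\xi/c_i(\xi)$. A wave of type $i$ that leaves the crane at time $t$ returns at the time $F_i(t)$ given by

$$F_i(t)-t=\tau_i(l(t))+\tau_i\big(l(F_i(t))\big). \tag{10}$$

Each $F_i$ is an increasing $C^2$ diffeomorphism with $F_i(t+P)=F_i(t)+P$, so it acts on $\mathbb T=\mathbb R/P\mathbb Z$. There are constants with $0<d_-\le F_i(t)-t\le d_+$. Wave $i$ is *nonresonant* if its rotation number $\operatorname{rot}F_i=\lim_n F_i^n(t)/(nP)$ is irrational.

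The *decoupled system* is obtained by setting $\Sigma=0$ and $U=0$, and replacing (7) by $p(0,t)=-r(0,t)$. Differentiating (10) shows that its solutions satisfy

$$F_i'(t)\,\eta_i(F_i(t))=-e^{-g_i(t)}y_i(t),\qquad y=O\eta, \tag{11}$$

where $g_i$ is the integral of $\gamma_i$ along the ray. Thus $\underline\gamma\le g_i(t)/(F_i(t)-t)\le\bar\gamma$.

The state at time $T$ corresponds one-to-one to the arrivals $\eta_i|_{(T,F_i(T))}$. Uniformly in $T$,

$$M^{-1}\|z(T)\|^2\le\sum_i\int_T^{F_i(T)}\eta_i^2\,dt\le M\|z(T)\|^2. \tag{12}$$

Let $S(T)$ be the closed-loop map $X(0)\mapsto X(T)$. Let $S_0(T)$ send $X(0)$ to $(z(T),0)$, where $z$ solves the decoupled system.

**Lemma 1.** For every band-limited controller and every $T$, the operator $S(T)-S_0(T)$ is compact.

*Proof.* This adapts the principle of [8] to a moving boundary. See the Appendix. ∎

## III. Separation of Rays

An *itinerary* is a word $w=(i_1,\dots,i_n)$ in $\{1,2\}$. Its arrival map is $F_w=F_{i_n}\circ\dots\circ F_{i_1}$. The motion is *separating* if different itineraries have different arrival maps. Constant length is never separating, since $F_1$ and $F_2$ then commute.

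We use Ax's theorem [16]. If $x_1,\dots,x_d$, with $d\ge1$, are holomorphic germs of one variable that are linearly independent over $\mathbb Q$ modulo constants, then

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(x_1,\dots,x_d,e^{x_1},\dots,e^{x_d})\ge d+1.$$

**Theorem 1.** Let $c_1,c_2$ be real-analytic on $[0,L]$.

1) Suppose that $\tau_1,\tau_2$ are algebraic functions, that $l$ is a nonconstant trigonometric polynomial, and that neither $F_i$ is a translation. Then no nonempty reduced word in $F_1^{\pm1},F_2^{\pm1}$ is a translation. In particular, $F_1$ and $F_2$ generate a free group of rank two, and the motion is separating.

2) Without the algebraicity hypothesis, let $l=l_0+a\cos\omega t$ with $l_0$ fixed. For all but countably many $\omega$, the motion is separating for all but countably many admissible $a$.

*Proof.* 1) Suppose not, and take a shortest nonempty reduced word that is a translation. Write its letters as $F_{i_k}^{\epsilon_k}$, $k=1,\dots,n$, in order of application. By hypothesis $n\ge2$.

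Put $t_0(t)=t$ and $t_k=F_{i_k}^{\epsilon_k}\circ t_{k-1}$. These functions are analytic, and $t_k-t$ is periodic. For either sign of $\epsilon_k$, (10) gives

$$t_k-t_{k-1}=\epsilon_k\big[\tau_{i_k}(l(t_{k-1}))+\tau_{i_k}(l(t_k))\big]. \tag{13}$$

Summing over $k$,

$$\sum_{k=0}^n\Phi_k(t_k)=\beta \tag{14}$$

for a constant $\beta$. Each $\Phi_k$ is a linear combination of $\tau_1\circ l$ and $\tau_2\circ l$.

In particular, $\Phi_1=(\epsilon_1\tau_{i_1}+\epsilon_2\tau_{i_2})\circ l$. The function in parentheses is strictly monotone, because the word is reduced and $c_1<c_2$. Hence $\Phi_1$ is not constant. By minimality of $n$, the difference $t_k-t_1$ is nonconstant for every $k\neq1$.

Modulo constants, the functions $\omega t_k$ generate a finitely generated torsion-free abelian group. Choose a basis $u=(u_1,\dots,u_d)$ consisting of integer combinations of the $\omega t_k$. Then

$$\omega t_k=N_k\cdot u+\beta_k,\qquad N_k\in\mathbb Z^d,$$

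and $N_k\ne N_1$ for $k\ne1$. Moreover $u(t)-b\,\omega t$ is periodic for some $b\in\mathbb Z^d$. Comparing slopes gives $N_k\cdot b=1$ for all $k$.

Let $\mathbb K=\mathbb C(e^{\mathrm iu_1},\dots,e^{\mathrm iu_d})$. Each $l(t_k)$ is a nonconstant element of $\mathbb K$, so each $\tau_i(l(t_k))$ is algebraic over $\mathbb K$. By (13), all $t_k$, and hence all $u_j$, are algebraic over $\mathbb K(t_0)$. Ax's theorem now gives $\operatorname{trdeg}_{\mathbb C}\mathbb K\ge d$. Therefore no nonzero trigonometric polynomial in $d$ variables vanishes identically on the curve $u(t)$.

For an independent variable $\xi\in\mathbb R^d$, define

$$\Psi(\xi)=\sum_{k=0}^n\Phi_k\big((N_k\cdot\xi+\beta_k)/\omega\big)-\beta.$$

This function is analytic and periodic. It is algebraic over the fraction field of the trigonometric polynomials, because each summand is.

If $\Psi\not\equiv0$, its minimal equation has the form $\sum_jH_j\Psi^j=0$, with trigonometric polynomials $H_j$ and $H_0\ne0$. By (14), $\Psi$ vanishes on the curve $u(t)$. Then so does $H_0$, which is impossible. Hence $\Psi\equiv0$.

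Finally, choose $m\ne0$ such that the $m$th Fourier coefficient of $\Phi_1$ is nonzero. It contributes to $\Psi$ at the nonzero frequency $mN_1$. If $m'N_k=mN_1$, taking the product with $b$ gives $m'=m$, and then $k=1$. No other summand can cancel this contribution, which contradicts $\Psi\equiv0$.

2) We may cancel a common beginning of two itineraries. Since $F_i(t)>t$, it then suffices to separate nonempty itineraries $w,w'$ with different first letters. By (10),

$$\partial_aF_w(t)\big|_{a=0}=\operatorname{Re}\Big\{e^{\mathrm i\omega t}\Big[\frac1{c_{i_1}(l_0)}+\sum_{k=1}^n b_ke^{\mathrm i\omega s_k}\Big]\Big\},$$

where $b_k$ and $s_k>0$ do not depend on $\omega$. The brackets for $w$ and $w'$ are exponential polynomials in $\omega$ with different constant terms. They agree for only countably many $\omega$.

For any other $\omega$ and a suitable $t$, the difference $F_w(t)-F_{w'}(t)$ is a nonzero analytic function of $a$ on the interval of admissible amplitudes. It has countably many zeros. Since there are countably many pairs $w,w'$, the claim follows. ∎

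**Remark 1.** Let $l$ be nonconstant and $F_i(t)=t+\beta$. Then (10) gives $l(t+2\beta)=l(t)$, so wave $i$ is resonant. If $l=l_0+a\cos\omega t$, then $\omega\beta$ must be an odd multiple of $\pi$, and $\beta=2\tau_i(l_0)$. Thus part 1) applies to every sinusoid with

$$\cos(\omega\tau_1(l_0))\cos(\omega\tau_2(l_0))\ne0.$$

## IV. Instability Analysis

In this section the crane is converting, so $q_{ji}\ge q_*>0$.

### A. Ray exponent

By (11), one undamped round trip divides the energy of a short pulse by $F_i'$. The crane then splits that energy in the proportions $q_{ji}$. Accordingly, define positive operators on $C(\mathbb T)^2$ by

$$(\mathcal L_s\phi)_i(t)=\frac{e^{-2s(F_i(t)-t)}}{F_i'(t)}\sum_jq_{ji}(F_i(t))\,\phi_j(F_i(t)). \tag{15}$$

Their spectral radius $\lambda(s)=\lim_n\|\mathcal L_s^n\mathbf 1\|_\infty^{1/n}$ is positive and satisfies

$$e^{-2\epsilon d_+}\lambda(s)\le\lambda(s+\epsilon)\le e^{-2\epsilon d_-}\lambda(s),\qquad \epsilon\ge0. \tag{16}$$

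The *ray exponent* is the unique $\sigma$ with $\lambda(\sigma)=1$. It depends only on $c_1,c_2,l$ and $q$.

For an itinerary $w$ started at $t_0=t$, put $t_k=F_{i_k}(t_{k-1})$ and $q_w(t)=\prod_{k=1}^{n-1}q_{i_{k+1}i_k}(t_k)$. Then

$$(\mathcal L_s^n\mathbf 1)_i(t)=\sum_{|w|=n,\ i_1=i}e^{-2s(t_n-t)}\frac{q_w(t)}{F_w'(t)}. \tag{17}$$

Let $I_i=(F_i^{-1}(0),0)$. Summing instead over the rays in flight at a time $T\ge0$, set

$$G(T)=\max_i\ \operatorname*{ess\,sup}_{t\in I_i}\sum_{w:\ i_1=i,\ t_{n-1}\le T<t_n}\frac{q_w(t)}{F_w'(t)}. \tag{18}$$

**Lemma 2.** Uniformly for $s$ in a bounded set,

$$\Big\|\sum_{n\ge1}\mathcal L_s^n\mathbf 1\Big\|_\infty\le M\sum_{k\ge0}e^{-2skd_-}G(kd_-). \tag{19}$$

*Proof.* Let $t\in I_i$. The last leg $[t_{n-1},t_n)$ of every itinerary in (17) contains a point $kd_-$ with $k\ge0$, and $|t_n-t-kd_-|\le2d_+$. This gives the bound for component $i$ almost everywhere on $I_i$. The partial sums are continuous, so it holds on $\bar I_i$.

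Every $t\in[0,P]$ equals $F_i^m(t')$ for some $t'\in\bar I_i$ and a bounded $m$. Since $q_{ii}\ge q_*$, we have $(\mathcal L_s^n\mathbf 1)_i(t)\le M(\mathcal L_s^{n+m}\mathbf 1)_i(t')$. The bound follows on all of $\mathbb T$. ∎

The next lemma is a version of the invariance principle of [14], [15]. We give a direct proof.

**Lemma 3.** One has $\sigma\ge0$. If $\sigma=0$, then $F_1$ and $F_2$ have a common invariant probability measure on $\mathbb T$. If $G$ is bounded, they have one that is absolutely continuous.

*Proof.* For a positive $\phi\in C(\mathbb T)^2$, put $\rho_i=1/\phi_i$. Let $\tilde\rho_i=(\rho_i/F_i')\circ F_i^{-1}$ be the image of this density under $F_i$. Then

$$\mathcal D:=\sum_{i,j}\int_{\mathbb T}q_{ji}\frac{(\tilde\rho_i-\rho_j)^2}{\rho_j}=\sum_i\int_{\mathbb T}\rho_i\Big(\frac{(\mathcal L_0\phi)_i}{\phi_i}-1\Big). \tag{20}$$

To see this, expand the square. After the substitution $F_i$, the first term becomes $\sum_i\int\rho_i^2(\mathcal L_0\phi)_i$. The other two add up to $-\sum_i\int\rho_i$, because $(q_{ji})$ is doubly stochastic.

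If $\sigma<0$, then $\phi=\sum_{n\ge0}\mathcal L_0^n\mathbf 1$ satisfies $\mathcal L_0\phi<\phi$. This contradicts $\mathcal D\ge0$.

Now let $\sigma=0$. For $0<s\le1$, take $\phi=s\sum_{n\ge0}\mathcal L_s^n\mathbf 1$. Then $(\mathcal L_0\phi)_i=e^{2s(F_i-t)}(\phi_i-s)$. With $N=\sum_i\int\rho_i$, identity (20) yields

$$\mathcal D+s\sum_i\int\rho_i^2\le(e^{2sd_+}-1)N\le MsN. \tag{21}$$

By the Cauchy–Schwarz inequality, for all $i,j$,

$$\|\tilde\rho_i-\rho_j\|_{L^1}\le(\mathcal DN/q_*)^{1/2}\le M\sqrt s\,N.$$

Along a sequence $s\to0$, the four measures $2\rho_j\,dt/N$ and $2\tilde\rho_i\,dt/N$ therefore have the same weak limit $\mu$. It is a probability measure invariant under both maps.

If $G$ is bounded, (19) shows that $\sigma=0$ and that $\phi\le M$ uniformly in $s$. Hence $N$ is bounded below. By (21), $\rho_j/N$ is bounded in $L^2$, so $\mu$ has an $L^2$ density. ∎

### B. Instability of the closed-loop system

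**Theorem 2.** Let the crane be converting, let $F_1,F_2$ be real-analytic, and let the motion be separating, as in either part of Theorem 1.

1) One has $\sigma>0$ unless $F_1$ and $F_2$ preserve a common nonempty finite subset of $\mathbb T$. In particular, $\sigma>0$ if at least one wave is nonresonant, or if $c_2/c_1$ is an irrational constant.

2) For every band-limited controller, a residual set of initial states satisfies

$$\limsup_{t\to\infty}\frac{\log\|z(t)\|}{t}\ge\sigma-\bar\gamma,\qquad \sup_{t\ge0}e^{\bar\gamma t}\|z(t)\|=\infty. \tag{22}$$

*Proof.* We first show that every common invariant probability measure $\mu$ has an atom. Otherwise, the distribution function $H$ of its periodic lift is continuous, and each $H\circ F_i-H$ is constant. Thus

$$H(F_1F_2(t))=H(F_2F_1(t)).$$

All but countably many level sets of $H$ are single points. Hence $F_1F_2(t)=F_2F_1(t)$ for uncountably many $t$, and by analyticity for all $t$. This contradicts separation.

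1) If $\sigma=0$, Lemma 3 provides such a measure $\mu$. Its atoms of maximal mass form a finite set invariant under both maps. Both rotation numbers are then rational. By (10),

$$P\operatorname{rot}F_i=\int(F_i(t)-t)\,d\mu=2\int\tau_i(l)\,d\mu. \tag{23}$$

If $c_2/c_1$ is constant, it therefore equals $\operatorname{rot}F_1/\operatorname{rot}F_2$ and is rational.

2) Fix $T$ and $i$. By analyticity and separation, for all but countably many $t\in I_i$ the numbers $F_w(t)$ are pairwise distinct and different from $T$. Fix such a $t$.

Choose $y_i$ of unit $L^2$ norm, supported in shrinking neighborhoods of $t$, and let the other component vanish. Through the first relation in (11), and with $W(0)=0$, this defines a bounded sequence of initial states that converges weakly to zero.

In the decoupled system, the state at time $T$ consists of one pulse for each itinerary in (18). There are finitely many, and their arrival intervals are eventually disjoint. Their squared norms therefore add. By (11), the squared norm of pulse $w$ tends to a limit that is at least

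$$e^{-2\bar\gamma(t_n-t)}\,q_w(t)/F_w'(t).$$

By Lemma 1, the closed-loop state at time $T$ differs from the decoupled one by a term that tends to zero in norm. Using (12) and $|t_n-t-T|\le2d_+$, we obtain

$$\sup_{\|X(0)\|\le1}\|z(T)\|^2\ge M^{-1}e^{-2\bar\gamma T}G(T), \tag{24}$$

with $M$ independent of $T$.

For $s<\sigma$, the function $e^{-2sT}G(T)$ is unbounded. Otherwise (19) would give $\lambda(s')\le1$ for $s<s'<\sigma$. Also, $G$ itself is unbounded, by Lemma 3 and the first paragraph of this proof.

Apply the Banach–Steinhaus theorem to the maps $X(0)\mapsto e^{(\bar\gamma-s)T}z(T)$, for $s=0$ and for each rational $s<\sigma$. The intersection of the resulting residual sets satisfies (22). ∎

## V. Growth Rate and Safe Motions of a Uniform Cable

In this section the speeds are constant, $c_2/c_1$ is irrational, and the crane is converting. Given $l_0$, put $T_i=2l_0/c_i$ and $\vartheta_i=\omega l_0/c_i$, and define

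$$\begin{aligned}D(\omega)&=\frac{\cos\vartheta_1\sin\vartheta_2}{c_1}-\frac{\cos\vartheta_2\sin\vartheta_1}{c_2}\\&=\frac{c_2-c_1}{2c_1c_2}\sin(\vartheta_1+\vartheta_2)-\frac{c_2+c_1}{2c_1c_2}\sin(\vartheta_1-\vartheta_2).\end{aligned} \tag{25}$$

### A. Small sinusoidal motions

**Theorem 3.** Fix $l_0\in(0,L)$, $\omega>0$ and a constant $q\in(0,1)$. For $l=l_0+a\cos\omega t$ and $a\to0$,

$$\sigma=\frac{2q(1-q)\,\omega^2D(\omega)^2\,a^2}{(T_1+T_2)\big[q^2\sin^2(\vartheta_1+\vartheta_2)+4(1-q)^2\sin^2\vartheta_1\sin^2\vartheta_2\big]}+O(a^3). \tag{26}$$

*Proof.* We construct $\phi=\mathbf 1+a\phi^{(1)}+a^2\phi^{(2)}$ and $s=a^2s_2$ such that $\mathcal L_s\phi=\phi+O(a^3)$ uniformly. Positivity then gives $\lambda(s)=1+O(a^3)$, and (16) gives $\sigma=s+O(a^3)$.

Let $Q=(q_{ji})$ and $\zeta_i=e^{2\mathrm i\vartheta_i}$. At $a=0$, the operator $\mathcal L_0$ acts on the $k$th harmonic as $\operatorname{diag}(\zeta_1^k,\zeta_2^k)Q$. The matrix $Q$ strictly shortens every vector not parallel to $\mathbf 1$. So the eigenvalue $1$ occurs only if $\zeta_1^k=\zeta_2^k=1$, which forces $k=0$.

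By (10),

$$F_i(t)=t+T_i+\frac a{c_i}\operatorname{Re}\{(1+\zeta_i)e^{\mathrm i\omega t}\}+O(a^2).$$

The equation at order $a$ is therefore solved by $\phi^{(1)}=\operatorname{Re}\{(b+\delta,b-\delta)^Te^{\mathrm i\omega t}\}$, where

$$\mathrm ib\sin\vartheta_i\pm\delta\big[\mathrm i(1-q)\sin\vartheta_i-q\cos\vartheta_i\big]=\frac{\mathrm i\omega\cos\vartheta_i}{c_i},$$

with the upper sign for $i=1$. Eliminating $b$,

$$\delta\big[2\mathrm i(1-q)\sin\vartheta_1\sin\vartheta_2-q\sin(\vartheta_1+\vartheta_2)\big]=\mathrm i\omega D(\omega).$$

The bracket is nonzero, because $\sin\vartheta_1$ and $\sin\vartheta_2$ cannot both vanish.

At order $a^2$, the forcing has the harmonics $0$ and $\pm2$. The latter are solvable as above. The constant part is solvable for exactly one $s_2$: it enters through $-2s_2(T_1,T_2)^T$, and the range of $Q-I$ consists of the vectors with zero sum.

To find $s_2$, insert $\phi$ into (20). The right side is $2sP(T_1+T_2)+O(a^3)$. On the left, $1/\tilde\rho_i=(Q\phi)_i+O(a^2)$, so

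$$\begin{aligned}\mathcal D&=2q(1-q)a^2\int_{\mathbb T}\big(\phi^{(1)}_1-\phi^{(1)}_2\big)^2+O(a^3)\\&=4Pq(1-q)|\delta|^2a^2+O(a^3).\end{aligned}$$

Equating the two sides gives (26). ∎

### B. Motions with zero exponent

The second sine in (25) has the larger coefficient, so $D$ has infinitely many positive zeros. At such a zero, none of $\sin\vartheta_i,\cos\vartheta_i$ vanishes. Indeed, if one did, the same function of the other angle would vanish too, and $c_2/c_1$ would be rational.

For an integer $k\ge1$, the equation $D(k\omega)=0$ therefore reads

$$c_1\tan k\vartheta_1=c_2\tan k\vartheta_2=:\kappa_k\ne0.$$

This has the form of Gutkin's equation from billiard theory [17].

**Theorem 4.** For any motion satisfying Assumption 2, $\sigma=0$ if and only if its graph has a parametrization

$$\begin{aligned}t&=h(\xi)=\xi+\sum_{k\in\mathcal K}\frac{a_k}{\kappa_k}\sin(k\omega\xi+\beta_k),\\ l&=l_0+\sum_{k\in\mathcal K}a_k\cos(k\omega\xi+\beta_k),\end{aligned} \tag{27}$$

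where $h'>0$ and $\mathcal K$ is a finite, possibly empty, set of positive integers with $D(k\omega)=0$.

*Proof.* Let $\sigma=0$. Take $\mu$ from Lemma 3 and put $l_0=\int l\,d\mu$. By (23), $P\operatorname{rot}F_i=T_i$, so at least one rotation number is irrational.

By Denjoy's theorem [18], a $C^2$ circle diffeomorphism with irrational rotation number is topologically conjugate to a rotation. Hence $\mu$ has full support and no atoms. Inverting its rescaled distribution function gives an increasing homeomorphism $h$, with $h(\xi)-\xi$ periodic, such that

$$F_i(h(\xi))=h(\xi+T_i),\qquad i=1,2. \tag{28}$$

After a shift of $\xi$, the function $h(\xi)-\xi$ has mean zero. Let $h_k$ and $l_k$ be the Fourier coefficients of $h(\xi)-\xi$ and $l\circ h$. As in the one-wave computation of [4, Sec. II E], (10) shows that (28) is equivalent to

$$\mathrm ic_i\sin(k\vartheta_i)\,h_k=\cos(k\vartheta_i)\,l_k,\qquad i=1,2,\quad k\ne0. \tag{29}$$

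This system has a nonzero solution only if $D(k\omega)=0$, and then $h_k=l_k/(\mathrm i\kappa_k)$.

Only finitely many $k$ qualify. The sequence $k\mapsto D(k\omega)$ satisfies a linear recurrence. By the Skolem–Mahler–Lech theorem [19], if it had infinitely many zeros, it would vanish on an infinite arithmetic progression. On that progression, (25) keeps $|\sin k(\vartheta_1-\vartheta_2)|$ away from $1$. Thus $\vartheta_1-\vartheta_2\in\pi\mathbb Q$. Then $\sin k(\vartheta_1+\vartheta_2)$ takes finitely many values there, so $\vartheta_1+\vartheta_2\in\pi\mathbb Q$. This makes $c_2/c_1$ rational, a contradiction.

We have obtained the formulas (27), so $h$ is smooth. By (28), the zero set of $h'$ is invariant under an irrational rotation. It is closed and is not the whole circle, so it is empty.

Conversely, (27) implies (29) and hence (28). Then $F_w'$ is bounded above and below uniformly in $w$, and (17) gives $\lambda(0)=1$. ∎

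**Remark 2.** With a single term, (27) is a trochoid. If $D(\omega)=0$, the trochoid with $\mathcal K=\{1\}$ and small amplitude $a$ is admissible and differs from a sinusoid by $O(a^2)$. The trochoid has $\sigma=0$, while the sinusoid has $\sigma>0$ by Theorems 1 and 2.

## VI. Band-limited Control Design

We return to general speeds. The next result shows that the obstruction of Theorem 2 disappears for the motions (27), and for nonresonant motions without conversion.

**Theorem 5.** Let $A_0$ be invertible, and suppose that one of the following holds.

a) $q\equiv0$ and both waves are nonresonant.

b) Relation (28) holds for some constants $T_i$ and some $h$ whose derivative is continuous, positive and periodic. This covers constant length and the motions (27).

Then, for every $\alpha<\underline\gamma$, there are finitely many $\chi_j\in C_c^\infty(0,P)^2$ and bounded linear functionals $K_j$ such that the band-limited controller

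$$U(t)=\sum_j\chi_j(t-kP)\,K_jX(kP),\qquad kP\le t<(k+1)P, \tag{30}$$

gives $\|X(t)\|\le Me^{-\alpha t}\|X(0)\|$.

*Proof.* We first show that $S_0(P)$ has spectral radius at most $e^{-\underline\gamma P}$.

In case a), each $F_i$ is uniquely ergodic, so $n^{-1}\log(F_i^n)'$ converges uniformly to a constant [18]. The constant is zero, because $(F_i^n)'$ has mean one. The two waves evolve separately, and (11)–(12) give the claim.

In case b), $\phi=h'\circ h^{-1}$ satisfies $\phi\circ F_i=F_i'\phi$. Consider the Lyapunov function

$$\mathcal V(T)=\sum_i\int_T^{F_i(T)}e^{2\underline\gamma t}\phi(t)\,\eta_i(t)^2\,dt.$$

By (11), $\dot{\mathcal V}\le e^{2\underline\gamma T}\phi\,(|y|^2-|\eta|^2)=0$ almost everywhere. The claim follows from (12).

Let $\mathcal M$ be the open-loop map over one period. By Lemma 1, its spectrum in $|\zeta|\ge e^{-\alpha P}$ consists of finitely many eigenvalues of finite multiplicity. Let $\Pi$ be their spectral projection.

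Next we show that the plant is null controllable, by the usual sidewise construction [20]. Put $\tau=\tau_1(L)$. Multiply the uncontrolled payload trajectory by a smooth cutoff that equals $1$ for $t\le2\tau+2$ and $0$ for $t\ge2\tau+3$. Call the product $b\in H^2$. Prescribe

$$v_t(0,t)=\dot b,\qquad v_x(0,t)=A_0^{-1}(\ddot b-B_0\dot b),$$

and solve (6) with $x$ as the evolution variable. By finite propagation speed, this solution agrees with the uncontrolled one at $t=\tau+1$ and vanishes for $t\ge3\tau+3$. Use $U=0$ until time $\tau+1$, and afterwards read $U$ from (8).

It follows that the finite-dimensional discrete-time system for $\Pi X(kP)$ is null controllable. It is controllable, since $\mathcal M$ is invertible on the range of $\Pi$. By density, its input range is spanned by the images of finitely many $\chi_j\in C_c^\infty(0,P)^2$.

Choose functionals $K_j$ of $\Pi X$ that place all poles of this system at zero. The closed-loop map over one period is then block triangular, with spectral radius less than $e^{-\alpha P}$. Well-posedness extends the estimate between sampling times. ∎

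## VII. Application to the DCV

Consider a heavy cable with $m_1=m_2$ constant, $c_2$ constant, and $c_1^2$ affine and increasing in $x$. Then $\tau_2$ is linear, and $\tau_1$ is proportional to $c_1(x)-c_1(0)$. Both are algebraic. By (9), the crane (4) is converting for $0<|\theta|\le\pi/4$.

Let $A_0$ be invertible and $\gamma_1=\gamma_2=\gamma$. Let the length be any nonconstant trigonometric polynomial for which both waves are nonresonant. Theorems 1, 2 and 5, with Remark 1, give the following.

- For $\theta=0$, a band-limited controller stabilizes the plant exponentially for every $\gamma>0$.
- For $0<|\theta|\le\pi/4$, one has $\sigma>0$. If $\gamma<\sigma$, no band-limited controller even keeps the energy of all solutions bounded.

In the second case, a linear stabilizing controller must have a noncompact part, such as the velocity feedthrough of [1].

The lateral speed in [1] contains a further analytic term due to the static deflection. For that speed and small $\theta$, part 2) of Theorem 1 gives the same conclusions for nonresonant sinusoids outside its exceptional sets.

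These are structural limitations, and they do not predict that a particular vessel is unstable. The leading term of (26) is small for a nearly vertical cable and a small amplitude. The growth is produced by short pulses, so the proof does not apply to viscoelastic damping, which is absent from (1).

## VIII. Conclusion and Future Work

When a lossless crane converts lateral and longitudinal waves into each other, avoiding resonance no longer prevents parametric instability. For algebraic travel times and nonresonant trigonometric-polynomial motions, distinct rays cannot cancel. Their total energy grows at a positive rate that no linear band-limited controller can reduce. For a uniform cable with an irrational speed ratio, the ray exponent vanishes exactly for the motions (27).

We have proved only that $\sigma-\bar\gamma$ is a lower bound for the growth rate. Whether it is attained for equal constant damping rates remains open, as does the growth of smooth solutions. We have also not treated motions for which a round-trip map is a translation, or quasi-periodic swell.

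## Appendix

***Proof of Lemma 1:*** Let $X^n(0)$ converge weakly to zero. We must show that $(S(T)-S_0(T))X^n(0)\to0$ in norm. The inputs tend to zero in $L^2$, so by well-posedness we may take $U=0$.

Let $\Omega=\{0<t<T,\ 0<x<l(t)\}$. The solutions $z^n$ converge weakly to zero in $L^2(\Omega)$, and their boundary traces are bounded in $L^2$. By (7), $W^n$ converges weakly to zero in $H^1(0,T)$, and hence uniformly.

The difference between $z^n$ and the decoupled solution solves the decoupled system with zero initial data, boundary source $\bar CW^n$ and interior source $\Sigma z^n$. The contribution of the boundary source tends to zero.

For the interior source, put $\xi_j=t-\int_0^x\Lambda_{jj}^{-1}$, which is constant on the characteristics of the $j$th family. The four entries of $\Lambda$ are distinct, so $(\xi_j,\xi_k)$ are global $C^1$ coordinates on $\bar\Omega$ for $j\ne k$.

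Follow the characteristics backward from time $T$ through their finitely many reflections. Since $\Sigma$ has zero diagonal, the norm of the remaining contribution is bounded by a constant times a finite sum of $L^2$ norms of functions

$$J^n(\xi_j)=\int b(\xi_j,\xi_k)\,z_k^n(\xi_j,\xi_k)\,d\xi_k,\qquad k\ne j.$$

Here $b$ is bounded, independent of $n$, and zero outside $\Omega$.

At fixed $\xi_k$, the derivative $\partial z^n_k/\partial\xi_j$ is taken along the characteristics of $z_k^n$ itself. By (6), it is bounded in $L^2(\Omega)$. If $b\in C_c^1(\Omega)$, then $J^n$ is bounded in $H^1$, has a fixed compact support, and converges weakly to zero. Hence $J^n\to0$ in $L^2$.

For general $b$, the Cauchy–Schwarz inequality gives

$$\|J^n\|_{L^2}\le\|b\|_{L^2}\,\Big\|\sup_{\xi_j}|z_k^n|\Big\|_{L^2(d\xi_k)}.$$

The last factor is bounded uniformly in $n$. This follows by integrating along each characteristic from its point of entry into $\Omega$, using the bounds on the initial data and the traces. Approximating $b$ in $L^2$ by functions in $C_c^1(\Omega)$ gives $J^n\to0$. ∎
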